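# An Integral Simplex Without Branching for the Set Partitioning Problem, with a Bound on the Total Number of Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral simplex using decomposition of Zaghrouti, Soumis, and El Hallaoui solves a set partitioning problem through improving integer solutions, with pivots on positive coefficients only. It relies on branching and comes with no bound on its total number of pivots. We remove the branching and bound all the pivots, for arbitrary real costs. The price is an exponentially large auxiliary network that is generated in phases.

Number the $m$ rows so that the initial columns are intervals, and let every column switch between 0 and 1 at most $q$ times, $q\ge3$. Suppose that an optimal solution can be assembled by cutting some initial columns into $b$ intervals in all. Without knowing $b$, our algorithm reaches an optimal solution within $O((b+q)m^{b/2+2q})$ pivots. For fixed $q$, the exponent falls to $\kappa_qb+o(b)$ with an explicit $\kappa_q<1/2$, and optimality is proved within $O((2-\varepsilon_q)^m)$ pivots, $\varepsilon_q>0$. In the original tableau, the algorithm starts from any integer basis and follows adjacent integer bases by positive pivots. If this tableau is updated only at the end, the sequence has exactly the Balas–Padberg length. For fixed $b$ and $q$, the worst-case size of our networks is optimal up to a constant factor among formulations that represent solutions by paths.

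*Subject classifications:* integral simplex; set partitioning; degeneracy; number of pivots.

## 1. Introduction

We study the set partitioning problem

$$(\mathbb P)\qquad \min\{cx : Ax=e,\ x\in\{0,1\}^n\}.$$

Here $c$ is a real vector, $e$ is the all-ones vector, and $A$ is a binary $m\times n$ matrix of rank $m\ge2$ without zero or repeated columns. The linear relaxation is $\mathbb P'$. We identify a column $A_j$ with the subset of $I=\{1,\dots,m\}$ that it covers, and a basis with its set of column indices. The entry of the simplex tableau in the row of basic variable $i$ and in column $j$ is $\bar a_{ij}$. A feasible basis is *integer* if its solution is integer.

Balas and Padberg (1972) showed that a short sequence of adjacent integer bases leads from any integer basis to an optimal solution of $\mathbb P$. Their construction needs that solution in advance and may pivot on negative entries. Zaghrouti et al. (2014) removed both drawbacks with the integral simplex using decomposition (ISUD).

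Three limitations remain. ISUD must branch when its subproblem returns overlapping columns. Its positive pivots take place in problems derived from a basis completed with artificial variables. Finally, no bound is given on its total number of pivots (see their §4.2), although their experiments suggest that the effort is small when the initial solution resembles an optimal one.

This article removes these limitations. Let $x^0$ be the initial solution, and number the rows so that its columns are intervals. Let $q\ge3$ bound the number of switches between 0 and 1 in a column of $A$. Suppose that an optimal solution is obtained by cutting some columns of $x^0$ into $b$ intervals in all and regrouping them. Our algorithm never branches, and it reaches an optimal solution within

$$3t\sum_{i=0}^{t}\binom{m-1}{i}$$

pivots, degenerate and auxiliary pivots included. Here $t\le b/2+2q$. For fixed $q$ we also have $t\le\kappa_qb+o(b)$, where

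$$\kappa_q=\frac1\pi\arccos\frac{2\sqrt{q-1}}{q}<\frac12 .$$

For example, $\kappa_4=1/6$. By comparison, guessing where to cut requires on the order of $m^{b-1}$ trials for fixed $b$, even when $x^0$ has a single column.

Other authors have studied the number of pivots. Thompson (2002) bounded the pivots of an integral simplex with a search tree by a polynomial in $n$, for fixed $m$. Rosat et al. (2017a, b) used normalization weights and cuts to encourage integer directions in ISUD, and we know of no bound on the total pivots of these variants. For set packing, Ikura and Nemhauser (1985) proved that a given optimum can be reached by improving pivots on $+1$, with the Balas–Padberg count. The polynomial bounds of Black et al. (2025) for nondegenerate pivots and of Sanità (2026) for all pivots require a polytope whose vertices are all binary. They do not apply to $\mathbb P'$ in general.

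There are also exact algorithms that do not pivot. For columns with at most $r$ ones, Koivisto (2009) obtained a running time of about $2^{(1-1/(2r))m}$. For covering, Alman et al. (2026) improved the saving $1/(2r)$ to $1/r-O(r^{-3/2})$. Koana et al. (2026) and Chen et al. (2026) then refuted the set cover conjecture, and the latter also treat partitioning. For fixed $r$, covering with integer costs in $\{0,\dots,C\}$ now takes time $2^{o(m)}$ times a polynomial in $n$ and $C$ (arXiv:2612.34699, Theorem 56). Such methods are faster than ours when columns are short, costs are small, and $b$ is proportional to $m$. Our bound restricts neither the costs nor the number of ones, and it decreases with $b$. To our knowledge, it is the first bound of this kind for an integral simplex method.

Section 2 collects the results we need. Section 3 describes the algorithm and justifies each step. Section 4 gives the main theorems on the type and number of pivots, and §5 discusses implementation. Section 6 proves lower bounds for path formulations.

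## 2. Preliminaries

### 2.1. Results on Adjacent Integer Bases

Let $B$ be an integer basis and $Q^*$ the support of an optimal solution of $\mathbb P$. Theorem 3.1 of Balas and Padberg (1972) states that $|Q^*\setminus B|$ pivots lead from $B$ to that solution through integer bases of nonincreasing cost. Fewer pivots cannot reach it, because every column of $Q^*\setminus B$ must enter.

We use the following form of the decomposition of Balas and Padberg (1975). Let $x$ and $x'$ be integer solutions with supports $Q$ and $Q'$. Among the columns of $Q\cup Q'$, a row is covered either by a single column of $Q\cap Q'$, or by exactly one column of $Q\setminus Q'$ and one of $Q'\setminus Q$. In the second case, join these two columns by an edge.

A connected component of the resulting graph consists of sets $S\subseteq Q'\setminus Q$ and $S^+\subseteq Q\setminus Q'$ that cover the same rows. We call it an *exchange* from $x$ to $x'$, of cost $\sum_{j\in S}c_j-\sum_{j\in S^+}c_j$. Replacing $S^+$ by $S$ for any collection of exchanges gives an integer solution, and the cost changes by the sum of their costs.

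### 2.2. Results on ISUD

ISUD alternates between two problems. The reduced problem contains the columns that are unions of current columns. The complementary problem searches the other columns for a convex combination that has negative reduced cost and satisfies the degenerate constraints.

Zaghrouti et al. (2014) prove that such a combination gives a better integer solution when its columns are disjoint, and that moves of these two kinds suffice to reach optimality. Disjointness is enforced by branching. They also price columns in phases of increasing incompatibility, and they assess an initial solution by the proportion of its consecutive pairs of rows that stay together in an optimal solution. Our phases and our parameter $b$ are modeled on these two ideas.

### 2.3. Results on Vertex Orderings

The *cutwidth* $\operatorname{cw}(G)$ of a multigraph is the least $w$ such that, in some ordering of the vertices, at most $w$ edges leave each prefix. In this subsection, $G$ has no loops, at most $b$ edges, and degrees at most $q$, where $q\ge3$. Both lemmas are trivial if $G$ has no edge.

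**Lemma 1.** $\operatorname{cw}(G)\le b/2+q$.

*Proof.* Let $G$ have $E\ge1$ edges and degrees $d_u$. For a vertex set $Y$, let $\iota(Y)$ be the number of edges inside $Y$, and put

$$f(Y)=\iota(Y)-\frac1{2E}\sum_{\{u,v\}\subseteq Y,\ u\ne v}d_ud_v .$$

On the whole vertex set, $f$ equals $\sum_ud_u^2/(4E)\ge0$. Since $f$ is a sum over pairs, $\sum_{u\in Y}f(Y\setminus\{u\})=(|Y|-2)f(Y)$. We can therefore delete the vertices one at a time while keeping $f\ge0$. In the reverse order, $f\ge0$ on every prefix.

Let $Y$ be a prefix and $D=\sum_{u\in Y}d_u$. Since $\sum_{u\in Y}d_u^2\le2qE$, we have $2\iota(Y)\ge D^2/(2E)-q$. The number of edges leaving $Y$ is thus

$$D-2\iota(Y)\le D-\frac{D^2}{2E}+q\le\frac E2+q.\qquad\square$$

The next lemma is the Gaussian sweep bound of Gaspers (2026, Theorem 3.6), whose constant appears in the bisection bound of Lyons (2017). We claim no novelty for it. We give a proof because we need parallel edges and an explicit error term.

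**Lemma 2.** *For an integer $R\ge1$, let $\rho_R=(1-1/R)\,2\sqrt{q-1}/q$. Then*

$$\operatorname{cw}(G)\le g_R(b):=b\left(\frac{\arccos\rho_R}{\pi}+\frac2R\right)+q^R\sqrt{2Rqb}.$$

*Proof.* Attach infinite trees to the simple graph underlying $G$ to make it $q$-regular. Walks and distances refer to this regular graph. Give each nonbacktracking walk of length $l\in\{1,\dots,R\}$ the weight $\omega_l=1/(Rq(q-1)^{l-1})$. Let $\mu_u(z)$ be the total weight of those from $u$ to $z$, so that $\sum_z\mu_u(z)=1$. Take independent standard normal variables $\gamma_z$ and define the standard normal variables

$$\xi_u=\sum_z\sqrt{\mu_u(z)}\,\gamma_z .$$

Let $uv$ be an edge and $1\le l<R$. There are $(q-1)^l$ nonbacktracking walks of length $l$ from $v$ whose first step avoids $u$. Pair each with the walk from $u$ obtained by prefixing $uv$. Do the same with $u$ and $v$ interchanged. No walk is used twice, and paired walks end at the same vertex. The Cauchy–Schwarz inequality, applied at each end vertex, shows that the correlation of $\xi_u$ and $\xi_v$ satisfies

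$$\rho=\sum_z\sqrt{\mu_u(z)\mu_v(z)}\ \ge\ 2\sum_{l=1}^{R-1}(q-1)^l\sqrt{\omega_l\omega_{l+1}}=\rho_R .$$

Up to a null event, a threshold $s$ separates $\xi_u$ from $\xi_v$ exactly when $|\xi_u+\xi_v-2s|\le|\xi_u-\xi_v|$. The sum and the difference are independent centered normal variables, so this event is most likely when $s=0$. Its probability is then $(\arccos\rho)/\pi\le(\arccos\rho_R)/\pi$.

Choose $-\infty=s_0<\dots<s_R=\infty$ dividing the line into intervals of standard normal probability $1/R$. Let $Y_i$ be the set of vertices of $G$ with $\xi_u\le s_i$. Let $Z_i$ count the edges of $G$ that leave $Y_{i-1}$ or have an end in $Y_i\setminus Y_{i-1}$. Its mean is at most $b((\arccos\rho_R)/\pi+2/R)$.

The indicators of two edges are independent unless the edges have ends within distance $2R$ of each other. A ball of this radius has at most $2q^{2R}$ vertices. Hence each indicator is correlated with at most $4q^{2R+1}$ indicators, itself included. Each covariance is at most $1/4$, so $\operatorname{Var}Z_i\le bq^{2R+1}$. By Chebyshev's inequality, $Z_i>g_R(b)$ has probability at most $1/(2R)$.

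Fix an outcome with $Z_i\le g_R(b)$ for all $i$, and sort the vertices by $\xi_u$. Every prefix lies between some $Y_{i-1}$ and $Y_i$, and every edge leaving it is counted by $Z_i$. $\square$

We combine the two bounds in the nondecreasing function

$$\tau(b)=q+\Big\lfloor\min\big\{b/2+q,\ \min_{R\ge1}g_R(b)\big\}\Big\rfloor .$$

Fixing a large $R$ and letting $b$ grow, we obtain

$$\tau(b)\le b/2+2q,\qquad\text{and}\qquad \tau(b)\le\kappa_qb+o(b)\ \text{ for fixed }q.\tag{1}$$

## 3. The Integral Simplex by Phases

Let $B_0$ be any integer basis, with solution $x^0$ and support $Q_0$. Number the rows once and for all so that each column of $Q_0$ is an interval. The *boundary* of $X\subseteq I$ is

$$\partial X=\{i\in\{1,\dots,m-1\}:\text{exactly one of }i,\ i+1\text{ is in }X\}.$$

From now on, $q\ge3$ is an integer with $|\partial A_j|\le q$ for all $j$. If every column consists of at most $d\ge2$ intervals, of any length, we may take $q=2d$.

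The boundary is closely related to the complementary problem. Subtracting two consecutive constraints covered by the same initial column gives a degenerate constraint. A group of disjoint columns with union $X$ violates it exactly when the corresponding index belongs to $\partial X$. We build solutions one column at a time, keeping the columns disjoint and the boundary small.

A set is determined by its boundary and by whether it contains row 1. Hence $V_t=\{X\subseteq I:|\partial X|\le t\}$ has $2N(t)$ members, where

$$N(t)=\sum_{i=0}^t\binom{m-1}{i}.$$

The integral simplex by phases (ISP) maintains one basis of $\mathbb P'$ and one basis of an auxiliary linear program, the exchange problem $EP$.

**ISP Algorithm (Overview)**

*Step 0.* Start from $B_0$ and from the basis of $EP$ that represents $x^0$. Set $t=1$.

*Step 1.* Scan $V_t$ once, making at most one simplex pivot in $EP$ per set. Let $y$ be the integer solution obtained (§3.1).

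*Step 2.* Carry out the exchanges of negative cost from the current solution of $\mathbb P'$ to $y$, by positive pivots in the tableau of $\mathbb P'$ (§3.2).

*Control step.* If $t=\tau(m)$, stop: the current solution is optimal (§3.3). Otherwise increase $t$ by one and return to Step 1, keeping both bases.

One execution of Steps 1 and 2 is *phase* $t$.

### 3.1. Finding a Better Integer Solution with $EP$

We first specify Step 1. The problem $EP$ is a dynamic program over subsets (Held and Karp 1962) written as a flow problem (Martin et al. 1990). Restricting a dynamic program to states near a current solution is an idea used by Balas and Simonetti (2001) for the traveling salesman problem.

The nodes are the subsets of $I$. For each node $X$ and each column $A_j$ disjoint from $X$, an arc $(X,j)$ of cost $c_j$ leads from $X$ to $X\cup A_j$. Each $X\ne I$ also has an artificial arc to $I$, of cost $M=1+2\sum_j|c_j|$. The problem $EP$ minimizes the cost of a nonnegative flow. Its constraints require a net outflow of 1 at $\varnothing$ and of 0 at every other node $X\neq I$.

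Choose one outgoing arc at each $X\ne I$. Arcs increase cardinality, so the chosen arcs form a triangular basis, which we call a *tree basis*. Its solution sends one unit along the basic path from $\varnothing$ to $I$. The dual value $\pi(X)$ is the cost of the basic path from $X$ to $I$, with $\pi(I)=0$. The reduced cost of $(X,j)$ is $c_j+\pi(X\cup A_j)-\pi(X)$.

In the initial tree basis, the path from $\varnothing$ adds the columns of $Q_0$ in row order. All other nodes use their artificial arcs, which need not be stored.

Step 1 scans $V_t\setminus\{I\}$ by decreasing cardinality. At $X$, it prices the arcs $(X,j)$ with $X\cup A_j\in V_t$. If the least reduced cost is negative, an arc attaining it replaces the basic arc out of $X$.

**Definition 1.** The *width* $w(x)$ of an integer solution is the least $t$ such that its columns can be ordered with every partial union in $V_t$.

**Proposition 1.** *Every replacement in Step 1 is a primal simplex pivot on a coefficient $+1$. Every basis of $EP$ that is visited represents an integer solution of $\mathbb P$. After Step 1 of phase $t$, this solution $y$ satisfies $cy\le cx$ for every integer solution $x$ with $w(x)\le t$.*

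*Proof.* Suppose that an arc from $X$ to $X'$ enters. Its tableau column is the incidence vector of the basic path from $X$ minus that of the basic path from $X'$. The basic arc $a$ out of $X$ lies on the first path only, so its coefficient is $+1$. Any arc with a positive coefficient has coefficient 1 and lies on the basic path from $X$. It therefore carries at least as much flow as $a$. Thus $a$ attains the minimum ratio, and the new basis is again a tree basis.

The objective starts at $cx^0$ and never increases. A path with an artificial arc costs at least $M-\sum_j|c_j|>cx^0$. Hence the basic path from $\varnothing$ has no artificial arc, and its columns partition $I$.

The value $\pi(X)$ depends only on the basic arcs at $X$ and its supersets. Once $X$ has been scanned, this value stays fixed for the rest of the phase. At the end of Step 1, we therefore have $\pi(X)\le c_j+\pi(X\cup A_j)$ for every arc with both ends in $V_t$. Summing along a path in $V_t$ that represents $x$ gives $cy=\pi(\varnothing)\le cx$. $\square$

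### 3.2. Moving to the Better Solution in the Original Tableau

Step 2 rests on the following proposition, in which the degenerate part of the basis is arbitrary. Steering degenerate pivots by a known direction is also the principle of the antistalling rule of Kukharenko and Sanità (2026). Their rule need not follow that direction, whereas here the solutions visited must remain integer.

**Proposition 2.** *Let $B$ be an integer basis with solution $x$. Let $x'$ be an integer solution with support $Q'$ such that no exchange from $x$ to $x'$ has positive cost. Then exactly $|Q'\setminus B|$ pivots lead from $B$ to a basis of $x'$, through integer bases of nonincreasing cost. Each pivot is on a positive coefficient that attains the minimum ratio.*

*Proof.* Let $Q\subseteq B$ be the support of $x$, and put $T=Q'\setminus B$ and $D=B\setminus(Q\cup Q')$. If $T=\varnothing$, then $x'$ is supported in $B$, so $x'=x$. Otherwise, it suffices to find a pivot of the required kind that lowers $|T|$ by one and preserves the hypothesis.

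For $i\in D$ we have $x_i=x'_i=0$. Substituting $x'$ in row $i$ of the tableau gives

$$\sum_{j\in T}\bar a_{ij}=0\qquad(i\in D).\tag{2}$$

*Case 1: $\bar a_{ij}\ne0$ for some $i\in D$ and $j\in T$.* By (2), row $i$ has a positive entry in a column of $T$. Pivot on this entry. Its ratio is zero, hence minimum, and the solution is unchanged. A column of $Q'$ enters and a column outside $Q'$ leaves.

*Case 2: $\bar a_{ij}=0$ for all $i\in D$ and $j\in T$.* Take any $j\in T$ and let $d$ be its pivot direction: $d_j=1$, $d_i=-\bar a_{ij}$ for $i\in B$, and $d$ is zero elsewhere. Then $Ad=0$, and $d$ is supported in $Q\cup Q'$.

By the description of the rows in §2.1, $d$ vanishes on $Q\cap Q'$. On each exchange, it equals a constant $\lambda$ on $S$ and $-\lambda$ on $S^+$. The columns of an exchange are linearly dependent. If an exchange not containing $j$ had $\lambda\ne0$, all its columns would be in $B$, which is impossible. Thus $d$ is $+1$ on $S$ and $-1$ on $S^+$ for the exchange containing $j$, and zero elsewhere.

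The positive entries of column $j$ are therefore $\bar a_{kj}=1$ for $k\in S^+$, and all have ratio 1. Pivot on any of them. This carries out the exchange, so the new solution is integer and costs no more than $x$. The other exchanges are unchanged, and the leaving column is outside $Q'$. $\square$

In Step 2, we let $x'$ be the result of applying to $x$ the exchanges of negative cost from $x$ to $y$. Then $cx'\le\min\{cx,cy\}$, and Proposition 2 reaches $x'$ in at most $m$ pivots.

**Remark 1.** A degenerate pivot in Case 1 may enter a column of nonnegative reduced cost, and this cannot be avoided. Take the columns $\{1,2,3\},\{1,2\},\{1,3\},\{2,3\},\{1\}$ with costs $0,0,0,-2,1$. The first three form an integer basis of cost 0, and the last two form a solution of cost $-1$. The only column with negative reduced cost is $\{2,3\}$, and it enters at value $1/2$.

### 3.3. The Number of Phases Needed to Reach Optimality

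It remains to relate the width of a solution to its distance from $x^0$. Graph width has been used in a similar way to search for improving tours (Cygan et al. 2019).

**Definition 2.** Let $x$ be an integer solution with support $Q$. A *piece* of $x$ is a maximal interval of rows contained both in one column of $Q_0\setminus Q$ and in one column of $Q\setminus Q_0$. The number of pieces is $b(x)$.

Equivalently, $b(x)$ is the number of initial columns that leave plus the number of consecutive pairs within initial columns that $x$ separates. Always $b(x)\le m$.

**Proposition 3.** *Every integer solution satisfies $w(x)\le\tau(b(x))$.*

*Proof.* Since $w(x^0)\le1$, assume $x\ne x^0$. Let $U=\{u_1<\dots<u_h\}$ be the rows covered by $Q\setminus Q_0$. Define a multigraph $G$ on $Q\setminus Q_0$ as follows: whenever $u_l$ and $u_{l+1}$ lie in different columns of $x$, join these columns by an edge.

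Such a row $u_l$ ends a piece, so $G$ has at most $b(x)$ edges. If the edge defined by $l$ is incident to $j$, then $\partial A_j$ meets $\{u_l,\dots,u_{l+1}-1\}$. These ranges are disjoint, so the degrees of $G$ are at most $q$. By Lemmas 1 and 2, it suffices to show that $w(x)\le\operatorname{cw}(G)+q$.

Call a maximal interval of $I\setminus U$ a *gap*. A gap is a union of columns of $Q\cap Q_0$, which are intervals, and it has one or two neighboring rows in $U$. Add the columns of $Q\setminus Q_0$ in an order attaining $\operatorname{cw}(G)$. After adding a column, fill every unfilled gap next to it, one interval at a time, starting from a side that touches this column. This orders all of $Q$.

Let $X$ be the empty set or the union reached at the end of such a round. A gap is contained in $X$ if one of its neighboring rows is in $X$, and is disjoint from $X$ otherwise. Hence $\partial X$ has one element in $\{u_l,\dots,u_{l+1}-1\}$ if exactly one of $u_l,u_{l+1}$ is in $X$, and it has no other elements. So $|\partial X|$ is the number of edges leaving a prefix of $G$, which is at most $\operatorname{cw}(G)$.

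The first column of the next round enlarges the boundary by at most $q$. Each interval added after it touches the current union, so it removes a boundary element and creates at most one. The boundary thus never has more than $\operatorname{cw}(G)+q$ elements. $\square$

## 4. Improvement of the ISUD Results on the Sequence of Pivots

### 4.1. Signs of the Pivots and Length of the Sequence

**Theorem 1.** *From any integer basis $B_0$ and for any real costs, ISP stops at an optimal solution of $\mathbb P$. It uses no branching, no cuts, and no advance knowledge of a better solution. Moreover:*

(a) *Its pivots in $EP$ form one sequence of primal simplex pivots, each with negative reduced cost and pivot coefficient $+1$.*

(b) *Its pivots in $\mathbb P'$ form one sequence of adjacent integer bases of nonincreasing cost, without artificial variables. Each is on a positive coefficient attaining the minimum ratio, and there are at most $m$ per phase.*

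(c) *If Step 2 is executed only in the last phase, the sequence in $\mathbb P'$ has exactly $|Q^*\setminus B_0|$ pivots, where $Q^*$ is the support of the optimal solution returned.*

*Proof.* By Proposition 3, every integer solution has width at most $\tau(m)$. By Proposition 1, the solution $y$ of the last phase is optimal, and Step 2 reaches a solution of no greater cost. Part (a) follows from Proposition 1 because the basis is kept between phases. Parts (b) and (c) follow from Proposition 2. $\square$

### 4.2. The Total Number of Pivots

We now count the pivots in both linear programs, with Step 2 executed in every phase.

**Theorem 2.** *Suppose that the initial columns are intervals and that $|\partial A_j|\le q$ for all $j$, with $q\ge3$. Let $0\le b\le m$ and $t=\tau(b)$. After at most*

$$3t\,N(t)=3t\sum_{i=0}^t\binom{m-1}{i}$$

*pivots in total, the current solution of ISP costs no more than any integer solution with at most $b$ pieces. This holds for all $b$ in the same run.*

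*Proof.* By Propositions 1–3, the conclusion holds at the end of phase $t$. Each of the first $t$ phases makes at most $|V_t|=2N(t)$ pivots in $EP$ and at most $m\le N(t)$ pivots in $\mathbb P'$. $\square$

Let $H(z)=-z\log_2z-(1-z)\log_2(1-z)$, and let $b^*$ be the least number of pieces of an optimal solution.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

(a) *An optimal solution is reached within $O((b^*+q)\,m^{b^*/2+2q})$ pivots. For fixed $q$, it is reached within $m^{\kappa_qb^*+o(b^*)}$ pivots as $b^*\to\infty$.*

(b) *Let $b^*\le\beta m$ for a fixed $\beta\in(0,1)$. An optimal solution is reached within $2^{(H(\kappa_q\beta)+o(1))m}$ pivots if $q$ is fixed, and within $2^{(H(\beta/2)+o(1))m}$ pivots if $q=o(m)$.*

(c) *For fixed $q$ and any $b^*$, ISP stops, with optimality proved, within $2^{(H(\kappa_q)+o(1))m}$ pivots, and $H(\kappa_q)<1$.*

*Proof.* Combine Theorem 2 and (1) with the standard estimates $N(t)\le m^t$ and, for $t\le m/2$, $N(t)\le2^{mH(t/m)}$. For (c), use the count of pivots through phase $\tau(m)$. $\square$

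**Table 1.** Coefficient of $m$ in the exponents of Corollary 1(b) and (c), rounded up.

| | $q=4$ | $q=8$ | $q=16$ | $q=o(m)$ |
|---|---|---|---|---|
| Reaching an optimum, $b^*\le m/8$ | 0.15 | 0.22 | 0.26 | 0.34 |
| Reaching an optimum, $b^*\le m/3$ | 0.31 | 0.44 | 0.51 | 0.66 |
| Proving optimality | 0.66 | 0.85 | 0.93 | 1 (trivial) |

The first line corresponds to the figures that Zaghrouti et al. (2014) give for bus driver scheduling. If the initial columns cover 40 rows on average and 90% of their consecutive pairs stay together, then $b^*\le m/40+m/10=m/8$.

## 5. Implementation Notes

The pivot count also controls the running time. In phase $t$, the basic arc out of a node of $V_t$ ends in $V_t$, so only these $2N(t)$ nodes are stored. When a node is scanned, its dual value is recomputed from the head of its basic arc. With the sets kept in a binary trie, pricing a node takes $O(mn)$ operations, as does a pivot in $\mathbb P'$. The first $t$ phases thus take $O(mn\,tN(t))$ arithmetic operations, whatever the costs.

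ISP can also replace only the branching procedure of ISUD. An integer solution found by the reduced or the complementary problem may be passed to Step 2 at any time. This leaves $EP$ unchanged and can only lower the current cost, so the guarantee at the end of each phase still holds. The pivots spent on those additional solutions are not counted in Theorem 2.

We report no computational experiments. The memory requirement grows like $N(t)$, and we do not claim that ISP is faster than ISUD in practice.

## 6. Lower Bounds for Path Formulations

We now ask whether a different network could be much smaller. A *path formulation* is an acyclic network with a source and a sink in which each arc carries at most one column, and the columns along every source–sink path partition $I$. The network induced by $V_t$, without its artificial arcs, is an example.

Consider the instance whose columns are all the nonempty sets $X$ with $|\partial X|\le q$, and let $x^0$ consist of the single column $I$. For $2\le b\le m$, let $W$ be the largest width of a solution with at most $b$ pieces. The proof below uses a counting argument in the style of Jerrum and Snir (1982). Part (b) adds a first-moment estimate like that of Bollobás (1988).

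**Theorem 3.** *Let a path formulation of this instance have $F$ nodes and represent every solution with at most $b$ pieces.*

(a) *We have $F\ge2^{-b}\binom{m-1}{W}$.*

(b) *Let $q\ge4$ be even, and let $0<\lambda<1/2$ satisfy $H(\lambda)<1-2/q$. If $b$ is a multiple of $q$ and is sufficiently large in terms of $q$ and $\lambda$, then $F\ge\binom{m-1}{\lfloor\lambda b\rfloor}$.*

*Proof.* Discard the nodes that lie on no source–sink path. All paths from the source to a given node cover the same rows, because they can be completed by the same path to the sink. Each node thus has a well-defined set $X$.

If $Z$ is a uniformly random $z$-element subset of $\{1,\dots,m-1\}$ and $|\partial X|=i$, then

$$\Pr(\partial X\subseteq Z)=\binom zi\Big/\binom{m-1}{i},\tag{3}$$

which is nonincreasing in $i$.

(a) Take a solution of width $W$ with $b'\le b$ pieces. Cut $I$ into $b'$ intervals at a random set $Z$ of size $b'-1$, and group these intervals in the same pattern as the pieces. The boundary size of every union of columns is preserved. We therefore obtain a solution of the instance with $b'$ pieces and width $W$.

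Its path contains a node whose set satisfies $\partial X\subseteq Z$ and $|\partial X|\ge W$. By (3), a given node has this property with probability at most $2^b/\binom{m-1}{W}$. Summing over the nodes proves (a).

(b) Put $k=2b/q$, which is even, and $t=\lfloor\lambda b\rfloor$. Cut $I$ into $b$ intervals at a random set $Z$ of size $b-1$. Distribute them uniformly at random into $k$ groups of $q/2$ intervals. The union of each group is a column, so this gives a solution with at most $b$ pieces. Call the union of any $k/2$ groups a *half*. The path of the solution contains a node whose set is a half.

By symmetry, a given collection of $b/2$ intervals forms a half with probability

$$\theta=\binom k{k/2}\Big/\binom b{b/2}\le(b+1)\,2^{2b/q-b}.$$

By (3), a fixed set with $|\partial X|=i$ is a half with probability at most $\alpha_i=\theta\binom{b-1}{i}/\binom{m-1}{i}$. For large $b$,

$$\theta\sum_{i=0}^t\binom{b-1}{i}\le(b+1)\,2^{b(H(\lambda)+2/q-1)}\le\frac14 .\tag{4}$$

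There are $2\binom{m-1}{i}$ sets with boundary size $i$. By (4), the probability that some half has boundary size at most $t$ is at most $1/2$. Any set with a larger boundary is a half with probability at most $\alpha_t\le1/\big(4\binom{m-1}{t}\big)$. Hence $1\le1/2+F/\big(4\binom{m-1}{t}\big)$, which proves (b). $\square$

The resizing in part (a) shows that $W$ does not depend on $m\ge b$. By Proposition 1, ISP matches or improves on all solutions with at most $b$ pieces by phase $W$, with $O(m^W)$ nodes. For fixed $b$ and $q$, this is optimal up to a constant factor on these instances.

Part (b) also covers $b$ proportional to $m$. Since $H(1/2-z)\le1-2z^2/\ln2$, it applies to every positive $\lambda<1/2-\sqrt{(\ln2)/q}$. On the other side,

$$\kappa_q=\frac12-\frac2\pi\arcsin\frac1{\sqrt q}\le\frac12-\frac2{\pi\sqrt q}.$$

For even $q$, the best coefficient that can take the place of $\kappa_q$ in the size of a path formulation therefore lies between $1/2-0.84/\sqrt q$ and $1/2-0.63/\sqrt q$. These are bounds on network size, and they do not constrain algorithms of other kinds.

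## 7. Conclusion

An optimal set partition can be reached from any integer basis by positive pivots, without branching and without knowing the optimum. The sequence in the original tableau can be given exactly the Balas–Padberg length. The total number of pivots is bounded in terms of the number of rows, the number of switches per column, and the number of pieces that separate the initial solution from an optimal one. For ISP, the benefit of a good initial solution, observed experimentally for ISUD, is thus a worst-case guarantee.

It remains open whether a pivoting method with polynomial memory can achieve the same bound. By Theorem 3, a substantially smaller auxiliary problem would have to abandon path formulations or use the costs to discard solutions.
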